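# Exact Multiscale Variance Stabilization and the Independence of Two Additive Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiscale Box–Cox transform replaces each pair of sibling Haar sums $(x,y)$ by $x+y$ and $F(x)-F(y)$, and its likelihood treats the resulting coefficients as independent. This article asks when they really are. We allow arbitrary independent non-degenerate data, and a different function $F$ at every node, assuming only that each is twice continuously differentiable with positive derivative. The coefficients are independent in exactly two cases: normal data of common variance with affine functions, and gamma data of common origin and signed scale with logarithms. For the same class of functions, only the normal and gamma natural exponential families admit a coefficient whose distribution is free of the parameter.

Both results come from a nonlinear extension of the Darmois–Skitovich theorem for two summands. We find all cases in which $s_1(Z_1)+s_2(Z_2)$ is independent of $t_1(Z_1)+t_2(Z_2)$, where $Z_1,Z_2$ are independent and non-degenerate and the four functions are $C^2$ with non-vanishing derivatives. Up to changes of variable there are four: normal, gamma, beta–gamma and beta. Neither densities nor moments are assumed.

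KEYWORDS: MULTISCALE BOX–COX, HAAR–FISZ, DARMOIS–SKITOVICH THEOREM, LUKACS THEOREM, INDEPENDENCE PRESERVING MAP

## 1 Introduction

Transforming independent observations one at a time, as Box and Cox (1964) do, leaves them independent. Only the marginal distributions are then in doubt. Multiscale stabilization combines observations, so it may also create dependence.

The construction we study is due to Zhang, Fadili and Starck (2008), who applied a square-root transform to local sums before differencing them. Nason (2014) replaced the square root by the Box–Cox family, calculated the Jacobian and chose the power by maximum likelihood. That work also forms Part II of the longer manuscript on multimeans and the guard estimator which prompted this article. The elementary step is

$$(X,Y)\longmapsto\{X+Y,\;F(X)-F(Y)\},\tag{1}$$

and the likelihood supposes that its two outputs are independent. For which functions $F$, and which data, is this true?

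**Example 1** Let $X,Y$ be independent standard exponentials. With $F=\log$ the second output is logistic and independent of the first. With the square root it is bounded in modulus by $(X+Y)^{1/2}$, and independence fails.

For affine $F$ the question was settled by Kac (1939) and Bernstein (1941), and for the logarithm by Lukacs (1955). Here the function is unknown as well as the distributions. We show that no other $C^2$ function with positive derivative works, whatever the distributions. If different functions may be applied to $X$ and $Y$, further solutions appear, and we find all of them.

Part I gives the results on stabilization. Section 2 defines the transforms, Section 3 treats independence and Section 4 treats parameter-free coefficients. Part II contains the underlying classification in Section 5 and some open questions in Section 6. The proofs are in the appendices.

# Part I: Exact Multiscale Stabilization

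## 2 The Transforms

A random variable is *non-degenerate* if it is not almost surely constant. We write $\mathrm{Ga}(\alpha)$ for the gamma law with shape $\alpha$ and unit scale, and $\mathrm{Be}(\alpha,\beta)$ for the beta law.

**Definition 1** A function on an open interval is *admissible* if it is $C^2$ with strictly positive derivative. Whenever it is applied to a random variable, that variable is assumed to lie in the interval almost surely.

**Definition 2 (Stabilized coefficients)** Let $n=2^J$ with $J\ge1$, and put $c_{J,i-1}=X_i$ for $i=1,\dots,n$. For $j=J-1,\dots,0$ and $k=0,\dots,2^j-1$, take an admissible function $F_{j,k}$ and set

$$c_{j,k}=c_{j+1,2k}+c_{j+1,2k+1},\qquad d_{j,k}=F_{j,k}(c_{j+1,2k})-F_{j,k}(c_{j+1,2k+1}).$$

The *stabilized coefficients* are the total $c_{0,0}$ and the $n-1$ mother coefficients $d_{j,k}$.

**Example 2** The multiscale Box–Cox transform uses $(x^\lambda-1)/\lambda$ on $(0,\infty)$ at every node, with $\log x$ for $\lambda=0$. Anscombe's function $(x+3/8)^{1/2}$ is admissible on $(-3/8,\infty)$, so count data are also covered.

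**Remark 1** The transformed data are the inverse Haar transform of fixed multiples of these coefficients. Haar vectors are orthogonal, so a white Gaussian model for the transformed data makes the coefficients independent and normal. We ask only for independence.

## 3 Independence of the Coefficients

### 3.1 Transforms of Box–Cox type

**Theorem 1** *Let $X_1,\dots,X_n$ be independent and non-degenerate, and let every $F_{j,k}$ be admissible. The stabilized coefficients are mutually independent if and only if one of the following holds.*

*(i) The $X_i$ are normal with a common variance, and every $F_{j,k}$ is affine.*

*(ii) There are $x_0\in\mathbb R$ and $\sigma\ne0$ such that $(X_i-x_0)/\sigma\sim\mathrm{Ga}(\alpha_i)$ for some $\alpha_i>0$, and every $F_{j,k}(x)$ is an affine function of $\log\{(x-2^{J-j-1}x_0)/\sigma\}$.*

All results of Part I are proved in Appendix C.

**Remark 2** For positive, independent, non-degenerate data, the multiscale Box–Cox coefficients are therefore independent exactly when $\lambda=0$ and the data are gamma with a common scale. In every other case, no choice of marginal distributions makes a product likelihood correct. This includes log-normal data, for which the ordinary Box–Cox model is exact.

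The total $c_{0,0}$ is left untransformed, and one might suspect it of causing the obstruction. For independent and identically distributed (iid) data, three mother coefficients already suffice.

**Proposition 1** *Let $n=4$, let the $X_i$ be iid and non-degenerate, and let the functions be admissible with $F_{1,0}=F_{1,1}$. If $d_{1,0}$, $d_{1,1}$ and $d_{0,0}$ are mutually independent, then the data and $F_{1,0}$ are as in Theorem 1(i) or (ii).*

### 3.2 The Haar–Fisz transform

The power version of the Haar–Fisz transform of Fryzlewicz and Nason (2004) uses the mother coefficient $(x-y)/(x+y)^\lambda$. This case is much easier, because a support argument reduces it to Lukacs's theorem.

**Proposition 2** *Let $X,Y$ be independent, positive and non-degenerate, and let $\lambda\in\mathbb R$. Then $(X-Y)/(X+Y)^\lambda$ is independent of $X+Y$ if and only if $\lambda=1$ and $X,Y$ are gamma with a common scale.*

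## 4 Parameter-Free Coefficients

The strongest form of stabilization asks that the whole distribution of a mother coefficient be unaffected by the level of the signal.

**Theorem 2** *Let $\mathbb P_\theta(dx)\propto e^{\theta x}\mu(dx)$ be a family of non-degenerate probability laws, with $\theta$ ranging over a non-empty open interval. Let $X,Y$ be iid from $\mathbb P_\theta$ and let $F$ be admissible. The law of $F(X)-F(Y)$ is free of $\theta$ if and only if either*

*(i) the family is normal with fixed variance and $F$ is affine; or*

*(ii) for some fixed $x_0$, either $X-x_0$ or $x_0-X$ is gamma with fixed shape, and $F$ is an affine function of $\log|x-x_0|$.*

**Remark 3** The same two families arise when $F(X)$ itself is required to form a location family; see Lindley (1958) and Ferguson (1962). Our hypothesis is weaker, since it fixes only the modulus of the characteristic function of $F(X)$. Example 3 shows that the distinction matters once $X$ and $Y$ may come from different families.

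# Part II: Two Additive Statistics

## 5 The Classification

### 5.1 Known cases

We use three published characterizations. In each, $U$ and $V$ are independent and non-degenerate.

- **(DS)** For $\gamma>0$, $U+V$ and $U-\gamma V$ are independent if and only if $U,V$ are normal and $\operatorname{var}U=\gamma\operatorname{var}V$ (Darmois, 1953; Skitovich, 1953).
- **(L)** For positive $U,V$, the sum $U+V$ and ratio $U/V$ are independent if and only if $U,V$ are gamma with a common scale (Lukacs, 1955).
- **(SW)** For $U,V$ in $(0,1)$, $UV$ and $(1-U)/(1-UV)$ are independent if and only if $U\sim\mathrm{Be}(\alpha+\beta,\delta)$ and $V\sim\mathrm{Be}(\alpha,\beta)$ for some positive parameters (Seshadri and Wesołowski, 2003).

Each of these fixes a map and finds the distributions. Ferguson (1962, 1964) studied a one-parameter family of maps, pairing $U-V$ with an exponential mean of $U$ and $V$. Sasada and Uozumi (2022) survey the known independence preserving maps and derive most of them from Yang–Baxter maps. Gyotoku (2026) relates such maps to planar webs and constructs further examples.

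The closest precedent with an unknown function is Koudou and Vallois (2012). They classified the decreasing bijections $h$ of $(0,\infty)$ for which $h(U+V)$ and $h(U)-h(U+V)$ can be independent. They assumed positive twice differentiable densities and a power series expansion for $1/h'$. Our maps have a different form and involve two unknown functions after normalization, and we impose no regularity on the distributions.

### 5.2 The complete list

**Theorem 3** *Let $Z_1,Z_2$ be independent and non-degenerate. For $i=1,2$, let $s_i,t_i$ be $C^2$ with nowhere vanishing derivatives on an open interval that contains $Z_i$ almost surely. Then*

$$S=s_1(Z_1)+s_2(Z_2)\quad\text{and}\quad T=t_1(Z_1)+t_2(Z_2)$$

*are independent if and only if they can be brought to a row of Table 1 by the following operations: interchanging $Z_1$ and $Z_2$; interchanging $S$ and $T$; applying non-constant affine maps to $S$ and to $T$; and making strictly monotone changes of variable $Z_1\mapsto U$, $Z_2\mapsto V$.*

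Table 1: The independent pairs of additive statistics. All parameters are positive.

| Type | $S$ | $T$ | Laws of $U$ and $V$ |
|---|---|---|---|
| Normal | $U+V$ | $U-\gamma V$ | normal, $\operatorname{var}U=\gamma\operatorname{var}V$ |
| Gamma | $U+V$ | $\log U-\log V$ | $\mathrm{Ga}(\alpha)$, $\mathrm{Ga}(\beta)$ |
| Beta–gamma | $\log U+\log V$ | $\log(1-U)+\log V$ | $\mathrm{Be}(\alpha,\beta)$, $\mathrm{Ga}(\alpha+\beta)$ |
| Beta | $\log U+\log V$ | $\log\frac{U}{1-U}+\log(1-V)$ | $\mathrm{Be}(\alpha+\beta,\delta)$, $\mathrm{Be}(\alpha,\beta)$ |

The four independence properties are classical. The contribution of Theorem 3 is that the list is complete.

The proof occupies Appendices A and B. We first show that densities exist, so that the Jacobian identity is available. That identity forces the derivatives of the unknown functions to satisfy differential equations governed by a single cubic polynomial. Four interval endpoints must be roots of this cubic, so two coincide, and few configurations remain.

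The special case needed for (1) is the following.

**Corollary 1** *Let $X,Y$ be independent and non-degenerate and let $F$ be admissible. Then $X+Y$ and $F(X)-F(Y)$ are independent if and only if either $F$ is affine and $X,Y$ are normal with equal variances, or, for some $x_0$ and $\sigma\neq0$, $F$ is an affine function of $\log\{(x-x_0)/\sigma\}$ and both $(X-x_0)/\sigma$ and $(Y-x_0)/\sigma$ are gamma with unit scale.*

**Example 3** In the beta row, let $\alpha$ vary with $\beta,\delta$ fixed. Then $\log U$ and $\log V$ follow natural exponential families with the common parameter $\alpha$. The statistic $T$ is the logit of a $\mathrm{Be}(\beta,\delta)$ variable for every $\alpha$. Yet its first summand has variance $\psi'(\alpha+\beta)+\psi'(\delta)$, where $\psi'$ is the trigamma function, and this depends on $\alpha$. So $T$ is exactly stabilized although neither summand has constant variance.

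## 6 Discussion and Questions

**Remark 4** The results concern exact independence. They do not measure the dependence in other cases, which may be small in practice. A sharp lower bound on the mutual information between the outputs of (1), for given data, would be useful.

**Remark 5** We do not know whether Theorem 3 holds for functions that are merely continuous and strictly monotone.

**Remark 6** The linear Darmois–Skitovich theorem allows any number of summands. Our argument needs two, because only then is the map invertible. What is the list for three or more?

## A Regularity

Throughout this appendix and Sections B.1–B.3, $F$ and $G$ are admissible on open intervals $I$ and $K$, with derivatives $f$ and $g$. The variables $X\in I$ and $Y\in K$ are independent and non-degenerate, with laws $\mu$ and $\nu$. We assume that

$$S=X+Y\quad\text{and}\quad T=F(X)-G(Y)\quad\text{are independent}.\tag{2}$$

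Write $\Phi(x,y)=(s,t)=(x+y,F(x)-G(y))$. For fixed $s$, the value $t$ increases strictly with $x$. The Jacobian has modulus $f+g>0$. Hence $\Phi$ is a $C^2$ diffeomorphism of $I\times K$ onto an open set.

**Lemma 1** *Neither $\mu$ nor $\nu$ has an atom.*

*Proof.* Suppose that $\mu$ has an atom $x_0$ and $\nu$ has none. Then $S$ has no atoms. The curve $\Phi(\{x_0\}\times K)$ meets each line $t=\text{constant}$ at most once, so it has probability zero by (2). But its probability is $\mu\{x_0\}>0$. The reverse case is symmetric.

Suppose that both have atoms. Let $\pi(Z)=\mathbb P(Z=Z')$, where $Z'$ is an independent copy of $Z$. Injectivity of $\Phi$ gives $\pi(X)\pi(Y)=\pi(S)\pi(T)$. For $d\ne0$, Cauchy–Schwarz gives

$$\mathbb P(X-X'=d)=\sum_x\mu\{x\}\mu\{x-d\}<\pi(X),$$

since equality would make the atomic masses periodic. As $Y$ is non-degenerate, conditioning on $Y'-Y$ yields $\pi(S)<\pi(X)$. Likewise $\pi(T)<\pi(Y)$, a contradiction. ∎

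**Lemma 2** *Both $\mu$ and $\nu$ are absolutely continuous.*

*Proof.* By the differentiation theorem for measures, $\mu[x-h,x+h]/h$ has a limit in $(0,\infty]$ as $h\downarrow0$, for $\mu$-almost every $x$. The limit is infinite almost everywhere for the singular part. Fix a point with a limit in $(0,\infty]$, and a similar point for $\nu$. By symmetry it is enough to show that the first limit is finite.

Translate both points to zero and normalize so that $F(0)=G(0)=0$, $f(0)=1$ and $g(0)=\gamma$. With $z=(x,y)$, put

$$W_1=x^2+\gamma y^2,\qquad W_2=(\gamma s^2+t^2)/(1+\gamma).$$

Since $t=x-\gamma y+O(|z|^2)$, we have $W_2-W_1=O(|z|^3)$ near zero. Since $\Phi$ is injective and open, both $W_i$ are at least $c\min(|z|^2,1)$ on $I\times K$, for some $c>0$.

*Step 1: cumulant bounds.* Let $\varepsilon=e^{-u}$ with $u\to\infty$. Let $\mathbb P_i$ be $\mu\otimes\nu$ reweighted by $\exp(-W_i/2\varepsilon)$ and normalized. Then $X,Y$ are independent under $\mathbb P_1$, and $S,T$ are independent under $\mathbb P_2$. By the choice of points, both normalizing constants are at least a constant multiple of $\varepsilon$.

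Compare the moments of order at most four of

$$\varepsilon^{-1/2}(X+Y,\,X-\gamma Y)\ \text{under }\mathbb P_1\qquad\text{and}\qquad\varepsilon^{-1/2}(S,T)\ \text{under }\mathbb P_2.$$

On $|z|>u\sqrt\varepsilon$ we have $W_i/\varepsilon\ge cu^2$, and the relevant monomials are $O\{(1+W_i/\varepsilon)^2\}$. This region therefore contributes $O(\varepsilon^{-1}e^{-cu^2/4})=O(\varepsilon)$. On $|z|\le u\sqrt\varepsilon$ the two weights have ratio $1+O(u^3\sqrt\varepsilon)$, and the two vectors are $O(u)$ and differ by $O(u^2\sqrt\varepsilon)$. So the moments are $O(u^4)$ and differ by $O(u^7\sqrt\varepsilon)$.

Let $\kappa_m$ and $\tilde\kappa_m$ be the cumulants of $X/\sqrt\varepsilon$ and $Y/\sqrt\varepsilon$ under $\mathbb P_1$. The mixed cumulants of $(S,T)$ under $\mathbb P_2$ vanish, so

$$\kappa_m+(-\gamma)^j\tilde\kappa_m=O(\varepsilon^{1/3}),\qquad m=3,4,\quad j=1,2.$$

Hence $\kappa_3$ and $\kappa_4$ are $O(e^{-u/3})$. The same truncation gives $\kappa_1=O(u)$.

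*Step 2: evolution in $u$.* The function

$$L(\theta,u)=\log\int\exp(\theta xe^{u/2}-x^2e^u/2)\,\mu(dx)$$

satisfies $2L_u=\theta L_\theta-L_{\theta\theta}-L_\theta^2$, a rescaled logarithmic form of the heat equation. Put $\kappa_0=L(0,u)$ and differentiate at $\theta=0$. With dots for $u$-derivatives,

$$\dot\kappa_0=-\tfrac12(\kappa_2+\kappa_1^2),\qquad\dot\kappa_1=(\tfrac12-\kappa_2)\kappa_1+e_1,\qquad\dot\kappa_2=\kappa_2(1-\kappa_2)+e_2.\tag{3}$$

Here $e_1=-\kappa_3/2$ and $e_2=-\kappa_4/2-\kappa_1\kappa_3$. Both are bounded in modulus by $Ce^{-u/4}$ for large $u$. Also $\kappa_2\ge0$.

Suppose that $\kappa_2\le4Ce^{-u/4}$ for all large $u$. Then $\frac12-\kappa_2\ge\frac13$ eventually. If $|\kappa_1|$ ever exceeded $6Ce^{-u/4}$ after that, it would grow exponentially, contradicting $\kappa_1=O(u)$. Thus $\dot\kappa_0$ is integrable and $\kappa_0$ has a finite limit. That limit is $\log\mu\{0\}$, contradicting Lemma 1.

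So $\kappa_2>4Ce^{-u/4}$ at arbitrarily large $u$. While $4Ce^{-u/4}<\kappa_2\le\frac12$, we have $\dot\kappa_2\ge\kappa_2/4$. Hence $\kappa_2\ge\frac12$ from some point on. The third equation in (3) then gives $\kappa_2=1+O(e^{-u/4})$, and the second gives $\kappa_1=O(e^{-u/4})$. By the first, $\kappa_0+u/2$ converges. Therefore

$$\mu[-\sqrt\varepsilon,\sqrt\varepsilon]\le e^{1/2+\kappa_0}=O(\sqrt\varepsilon),$$

as required. ∎

The next proof uses standard devices from the regularity theory of functional equations; see Járai (2005).

**Lemma 3** *The variables $X,Y,S,T$ have positive $C^1$ densities on $I$, $K$, $I+K$ and $F(I)-G(K)$ respectively. Their logarithms $A,B,\rho,\tau$ satisfy*

$$A(x)+B(y)=\rho(s)+\tau(t)+\log\{f(x)+g(y)\}\qquad\text{on }I\times K.\tag{4}$$

*Proof.* By Lemma 2 the four densities $p,q,r,w$ exist, and $p(x)q(y)=r(s)w(t)(f+g)$ almost everywhere on $I\times K$.

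Let $E_p\subseteq I$ be the set of Lebesgue density points of $\{p>0\}$, and define $E_q,E_r,E_w$ similarly. A point is a density point of a product set exactly when both coordinates are density points of the factors. Diffeomorphisms preserve density points. So, for every $(x,y)\in I\times K$,

$$(x,y)\in E_p\times E_q\iff\Phi(x,y)\in E_r\times E_w.\tag{5}$$

Take $(x_0,y_0)\in E_p\times E_q$. At $x=x_0$, each of the sets $\{y:x+y\in E_r\}$ and $\{y:F(x)-G(y)\in E_w\}$ fills more than half of a small interval about $y_0$. Translation is continuous in $L^1$, so this remains true for $x$ near $x_0$. The two sets then meet, and (5) gives $x\in E_p$. Thus $E_p$ is open, and so is $E_q$.

Let $I_0,K_0$ be components of $E_p,E_q$. By (5), $I_0+K_0\subseteq E_r$ and $F(I_0)-G(K_0)\subseteq E_w$. Suppose that $x^*\in I$ is an endpoint of $I_0$, and take $y\in K_0$. Since $K_0$ is open, $x^*+y\in I_0+K_0$ and $F(x^*)-G(y)\in F(I_0)-G(K_0)$. Then (5) gives $x^*\in E_p$, which is impossible. So $E_p=I$ and likewise $E_q=K$. The four logarithms are therefore finite almost everywhere on the stated intervals, and (4) holds almost everywhere.

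Take compact intervals $I_1\subset I$ and $K_1\subset K$ of positive length. For a large enough constant $C$, and every $x\in I_1$, each of $|B(y)|$, $|\rho(x+y)|$ and $|\tau(F(x)-G(y))|$ exceeds $C$ on less than a third of $K_1$. Hence $A$ is essentially bounded on $I_1$. The same argument applies to $B$. Fubini's theorem on small rectangles in $(s,t)$ then shows that $\rho$ and $\tau$ are locally essentially bounded.

Now integrate (4) against $\phi\in C_c^\infty(K)$ with $\int\phi=1$. For almost every $x$,

$$A(x)=\text{const}+\int\rho(s)\phi(s-x)\,ds+\int\tau(t)\tilde\phi(F(x)-t)\,dt+\int\log\{f(x)+g(y)\}\phi(y)\,dy,$$

where $\tilde\phi=(\phi/g)\circ G^{-1}\in C_c^1$. So $A$ has a $C^1$ version, and likewise $B$. Averaging (4) over $t$, or over $s$, in small rectangles gives $C^1$ versions of $\rho$ and $\tau$. By continuity (4) holds everywhere. ∎

**Lemma 4** *At each end of $I$, $|x|+|F(x)|\to\infty$. The same holds for $G$ on $K$.*

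*Proof.* Suppose that $x^*=\sup I$ and $F^*=\sup F$ are both finite, and fix $y\in K$. By Lemma 3, the events $\{S>x^*+y\}$ and $\{T>F^*-G(y)\}$ have positive probability. The first implies $Y>y$ and the second implies $Y<y$, contradicting (2). The other ends are treated in the same way. ∎

## B Proofs of Theorem 3 and Corollary 1

### B.1 A functional equation

Put

$$\xi(x)=1/f(x)>0,\qquad\eta(y)=-1/g(y)<0.$$

Assumption (2) is preserved by three kinds of operation, all permitted in Theorem 3.

- *Affine changes* let us translate $x$ and $y$ separately, multiply both by one non-zero constant, and multiply $\xi$ and $\eta$ by one positive constant.
- *Swapping* $X$ and $Y$ sends $(\xi,\eta)$ to $(-\eta,-\xi)$.
- *Duality* takes $F(X)$ and $-G(Y)$ as the variables, with functions $F^{-1}$ and $-G^{-1}(-\,\cdot)$. It interchanges $S$ and $T$ and sends $(\xi,\eta)$ to $(1/\xi,1/\eta)$.

With subscripts denoting derivatives, define

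$$P=\xi_x,\qquad Q=-\eta_y,\qquad M=2\xi A_x+P,\qquad N=2\eta B_y-Q.$$

The operator $\xi\partial_x-\eta\partial_y$ annihilates $t$ and sends $s$ to $\xi-\eta$. Apply it to (4), using $f+g=(\xi-\eta)/(-\xi\eta)$. The result is

$$2\rho'(x+y)=k:=\frac{M-N}{\xi-\eta}-\frac{(\xi+\eta)(P-Q)}{(\xi-\eta)^2}.\tag{6}$$

Equivalently,

$$(\xi-\eta)^2k=\xi(M-P)-\eta(M+P)+\xi(Q-N)+\eta(Q+N).\tag{7}$$

Suppose that $\eta$ is not constant, and integrate (7) against $\phi\in C_c^\infty(K)$. The left side is $C^1$ in $x$, as the substitution $s=x+y$ shows. So are the last two terms on the right. The vector $(\int\phi,\int\eta\phi)$ can be chosen freely, so $\xi(M-P)$ and $M+P$ are $C^1$. Thus $M,P\in C^1$. Symmetrically, $N,Q\in C^1$ if $\xi$ is not constant.

In either case, fixing one variable in (6) and then in (4) shows that $\rho,\tau\in C^2$. The mixed derivative of (4) then gives

$$\rho''(s)-fg\,\tau''(t)+\partial_x\partial_y\log(f+g)=0.\tag{8}$$

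### B.2 Reduction to a cubic

**Lemma 5** *If neither $\xi$ nor $\eta$ is constant, there is a non-zero real polynomial $C$ of degree at most three such that*

$$\xi\xi_x=C(\xi)\ \text{ on }I,\qquad-\eta\eta_y=C(\eta)\ \text{ on }K.\tag{9}$$

*Proof. Step 1: analyticity.* Applying $\partial_x-\partial_y$ to (6) gives

$$(\xi-\eta)^2(M_x+N_y)-(\xi-\eta)\{(M-N)(P-Q)+P^2-Q^2+(\xi+\eta)(P_x+Q_y)\}+2(\xi+\eta)(P-Q)^2=0.\tag{10}$$

Fix two values of $y$ at which $\eta$ takes different values $\eta_1,\eta_2$. Then (10) is a pair of linear equations for $M_x$ and $P_x$, with determinant

$$2\xi(\xi-\eta_1)(\xi-\eta_2)(\eta_1-\eta_2)\ne0.$$

So $(\xi,P,M)$ solves an autonomous differential system that is analytic for $\xi>0$. These functions are therefore analytic on $I$. Similarly $\eta,Q,N$ are analytic on $K$.

It now suffices to prove (9) on subintervals where $P$ and $Q$ do not vanish. There we regard $P,M$ as functions of $\xi$, and $Q,N$ as functions of $\eta$. In (10) we substitute $M_x=PM'$, $P_x=PP'$, $N_y=-QN'$ and $Q_y=-QQ'$. Equation (10) is then equivalent to

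$$P(\xi)\,\partial_\xi k+Q(\eta)\,\partial_\eta k=0.\tag{11}$$

We must show that $P$ and $Q$ are restrictions of one function $C(z)/z$.

*Step 2: the rational case.* Suppose that $P$ and $M$ are rational. For each $\eta$, (10) is then an identity between rational functions of a complex variable $\xi$. Setting $\xi=\eta$, away from poles, gives $4\eta\{P(\eta)-Q(\eta)\}^2=0$. Hence $Q=P$.

Let $\xi_0$ be a pole of $P$. Suppose that $k(\cdot,\eta)$ has a pole there for some $\eta\ne\xi_0$, and choose $\eta$ to maximize its order $m\ge1$. The first term of (11) has a pole of order at least $m+2$, while the second has order at most $m$. So $k$ is regular at $\xi_0$ for every $\eta\ne\xi_0$. By (7), both $\xi(M-P)$ and $M+P$ are regular there, and hence so is $\xi P$. Thus $\xi P$ is a polynomial.

Suppose that $P$ grows at least like $\xi^3$. If the largest order of growth of $k(\cdot,\eta)$ at infinity were $m\ge1$, the first term of (11) would have order at least $m+2$ and the second at most $m$. So $k$ is bounded at infinity. Then (7) gives $M+P=O(\xi^2)$ and $M-P=O(\xi)$, a contradiction. Hence $\xi P$ has degree at most three.

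Interchanging $(\xi,P,M)$ with $(\eta,Q,-N)$ only changes the sign of $k$. So the lemma also holds if $Q$ and $N$ are rational.

*Step 3: the remaining case.* Assume that neither $(P,M)$ nor $(Q,N)$ is a pair of rational functions. The operator $\partial_\xi^3\partial_\eta^3$ removes every term of (10) that is at most quadratic in one of the variables. What remains is

$$\partial_\xi^3\partial_\eta^3\{(\xi-\eta)(MQ+PN)-4(\xi+\eta)PQ\}=0.\tag{12}$$

This says that the vectors

$$(\xi M,\ M,\ \xi P,\ P)'''\qquad\text{and}\qquad(Q,\ -\eta Q,\ N-4Q,\ -\eta(N+4Q))'''$$

are orthogonal for all $\xi$ and $\eta$. Let $d_1$ be the dimension of the span of $M,\xi M,P,\xi P$ modulo polynomials of degree at most two. Define $d_2$ likewise from $N,\eta N,Q,\eta Q$. These are the dimensions spanned by the values of the two vectors, so $d_1+d_2\le4$.

Consider the pairs $(\ell_1,\ell_2)$ of polynomials of degree at most one for which $\ell_1M+\ell_2P$ is a polynomial of degree at most two. They form a space of dimension $4-d_1$. If two such pairs had non-zero determinant, Cramer's rule would make $M$ and $P$ rational. So they are all polynomial multiples of one coprime pair. The space thus has dimension at most two, with equality only if that pair is constant.

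It follows that $d_1\ge2$, and similarly $d_2\ge2$, so $d_1=d_2=2$. Hence some non-trivial constant combination of $M$ and $P$ is a polynomial that still has degree at most two after multiplication by $\xi$. It is therefore affine. The same holds for $N$ and $Q$. Modulo affine functions we may write

$$(M,P)=(m_1,p_1)R_1(\xi),\qquad(N,Q)=(m_2,p_2)R_2(\eta),$$

with non-zero constant vectors $(m_i,p_i)$. Since $d_1=d_2=2$, the functions $R_1'''$ and $(\xi R_1)'''$ are linearly independent, and so are $R_2'''$ and $(\eta R_2)'''$. Substitution in (12) gives

$$m_1p_2+p_1m_2=0,\qquad p_1p_2=0.$$

These force $p_1=p_2=0$, so $P$ and $Q$ are affine.

Finally, divide (10) by $(\xi-\eta)^2$. For each $\eta$, the function

$$PM'-M\,\frac{P(\xi)-Q(\eta)}{\xi-\eta}$$

is then rational in $\xi$. Suppose that $P(\eta_1)\ne Q(\eta_1)$ for some $\eta_1$, and subtract the expressions for $\eta_1$ and another value $\eta_2$. The coefficient of $M$ has a pole at $\eta_1$, so it is non-zero. This makes $M$ rational, contrary to assumption. Thus $P$ and $Q$ are the same affine function, which has the required form. ∎

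### B.3 Identification of the solutions

*Both $\xi$ and $\eta$ constant.* Here $F$ and $G$ are affine, and (DS) gives the normal row.

*Exactly one constant.* This case is closely related to the identifiability analysis of Zhang and Hyvärinen (2009). By swapping and scaling, take $G(y)=y$. Lemma 4 shows that $K=\mathbb R$ and that $x\mapsto x+F(x)$ maps $I$ onto $\mathbb R$. Define $m>0$ by $m(x+F(x))=f(x)$. Since $s+t=x+F(x)$, equation (8) reads

$$\rho''(s)=m(s+t)\,\tau''(t)\qquad\text{for all }s,t\in\mathbb R.$$

As $e^\tau$ is integrable on $\mathbb R$, $\tau''$ is not identically zero. Hence neither $\rho''$ nor $\tau''$ vanishes anywhere. Taking logarithms of moduli gives Pexider's equation, so $m(z)=ce^{\kappa z}$. Here $c>0$, and $\kappa\ne0$ because $f$ is not constant.

Integrating $F'=ce^{\kappa(x+F)}$ gives $e^{-\kappa F}+ce^{\kappa x}=c_1>0$. Put $U=ce^{\kappa X}/c_1$ and $V=e^{\kappa Y}$. Up to additive constants,

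$$\kappa S=\log(UV),\qquad-\kappa T=\log\{(1-U)V\}.$$

The independent variables $UV$ and $(1-U)V$ have independent sum and ratio. By (L) they are gamma with a common scale. This is the beta–gamma row.

*Neither constant.* By Lemma 5 and uniqueness for differential equations, $\xi$ and $\eta$ never meet a root of $C$. They are therefore strictly monotone. Their ranges are open intervals $\Xi_+\subseteq(0,\infty)$ and $\Xi_-\subseteq(-\infty,0)$ that contain no root. Moreover,

$$dx=\xi\,d\xi/C(\xi),\qquad dF=d\xi/C(\xi).$$

By Lemma 4, at least one of these integrals diverges at each end of $\Xi_+$. So a finite endpoint is a root of $C$, and an infinite endpoint requires $\deg C\le2$. The same holds for $\Xi_-$.

Identify $\pm\infty$, and count this point as a root when $\deg C\le2$. Then $C$ has at most three distinct roots, so $\Xi_+$ and $\Xi_-$ share an endpoint. It must be $0$ or $\infty$, and by duality we may take it to be $0$. Thus

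$$\Xi_+=(0,z_+),\qquad\Xi_-=(z_-,0),$$

and $P(z)=C(z)/z$ is a polynomial of degree at most two. There are three possibilities.

(a) *Both $z_\pm$ are infinite.* Then $P$ has degree at most one and no non-zero root, so $P(z)=c$ or $P(z)=cz$. In the second case $df/dF=-c$, which duality converts into the first. After affine changes, $I=K=(0,\infty)$ and $F=G=\log$. Now (L) gives the gamma row.

(b) *Exactly one is finite.* By swapping, let it be $z_+$. Then $P(z)=c(z-z_+)$, and affine changes give $P(z)=z-1$. Solving (9) and translating, we get $I=K=(-\infty,0)$, $\xi=1-e^x$ and $\eta=1-e^{-y}$. Up to constants,

$$F(x)=\log\{e^x/(1-e^x)\},\qquad G(y)=-\log(1-e^y).$$

With $U=e^X$ and $V=e^Y$, we have $e^S=UV$ and $(1+e^T)^{-1}=(1-U)/(1-UV)$. Now (SW) gives the beta row.

(c) *Both are finite.* Then $P(z)=c(z-z_+)(z-z_-)$. Normalize so that $1/z_+=\theta\in(0,1)$, $1/z_-=\theta-1$ and $cz_+z_-=1$. Solving (9) and translating gives $I=K=(0,\infty)$ and

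$$f=\theta+\frac1{e^x-1},\qquad g=1-\theta+\frac1{e^y-1},\qquad f+g=\frac{e^{x+y}-1}{(e^x-1)(e^y-1)}.$$

The image of $\Phi$ is $(0,\infty)\times\mathbb R$. By (8), $fg\,\tau''(t)$ depends on $s$ alone. Let $s\to\infty$ with $t$ fixed. Then $x,y\to\infty$ and $fg\to\theta(1-\theta)$, so $\tau''$ is constant. The constant is non-zero because $e^\tau$ is integrable on $\mathbb R$. Hence $fg$ depends on $s$ alone. This is false, since $fg\to\infty$ as $x\to0$ with $s$ fixed. So (c) cannot occur.

### B.4 Proof of Theorem 3

Every row of Table 1 gives independent statistics, by (DS), (L) and (SW). For the beta–gamma row, represent $V$ and $U$ as the sum and first proportion of two independent gamma variables.

Conversely, put $X=s_1(Z_1)$, $Y=s_2(Z_2)$, $F=t_1\circ s_1^{-1}$ and $G=-t_2\circ s_2^{-1}$. Changing the sign of $T$ if necessary, assume $F'>0$.

If $G'<0$, then $\arctan S$ and $\arctan T$ are strictly increasing in both $X$ and $Y$. Their conditional covariance given $Y$ is positive. Their conditional means increase in $Y$, so have non-negative covariance. This contradicts independence. Hence $G'>0$, assumption (2) holds, and Section B.3 applies. ∎

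### B.5 Proof of Corollary 1

Sufficiency follows from (DS) and (L). For necessity, $F=G$ means that $\eta=-\xi$ as functions. If these are constant, apply (DS).

Otherwise $\Xi_-=-\Xi_+$. This relation survives all three kinds of operation, so it excludes case (b). Only case (a) remains, and its ranges are unchanged by duality. So for the original variables $\Xi_+=(0,\infty)$, and $P(z)$ is $c$ or $cz$. Also $P(\xi)=\xi'=-\eta'=P(-\xi)$, so $P$ is constant. Thus $1/f=c(x-x_0)$ on a half-line with endpoint $x_0$. Applying (L) to $|X-x_0|$ and $|Y-x_0|$ finishes the proof. ∎

## C Proofs for Part I

### C.1 Proof of Theorem 1

The step at each node is injective with continuous inverse. So $c_{j,k}$ is a measurable function of $c_{0,0}$ and the mother coefficients at coarser levels. Mutual independence therefore implies that $c_{j,k}$ and $d_{j,k}$ are independent at every node.

Conversely, suppose that this holds at every node. Downward induction on $j$ shows that the sums at level $j$, together with all mother coefficients at levels $j$ and finer, are mutually independent. The case $j=0$ is the required independence.

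The two children of a node are independent and non-degenerate. By Corollary 1, the condition at that node says that they are normal with equal variances, or gamma with the same origin and signed scale, and it prescribes $F_{j,k}$. Their sum has the same type, with the variance or the origin doubled and the gamma scale unchanged. A law determines its type and these parameters. Induction up the tree now gives exactly (i) and (ii). ∎

### C.2 Proof of Proposition 1

Fix $\omega\in\mathbb R$, and for $k=0,1$ let

$$\chi_k=\mathbb E[\exp\{i\omega F_{0,0}(c_{1,k})\}\mid d_{1,k}].$$

These two variables are iid. The hypothesis gives

$$\chi_0\overline{\chi_1}=\mathbb E(e^{i\omega d_{0,0}}\mid d_{1,0},d_{1,1})=|\mathbb E\chi_0|^2.$$

Taking squared moduli and expectations yields $\mathbb E|\chi_0|^2=|\mathbb E\chi_0|^2$. So $\chi_0$ is almost surely constant for each $\omega$. As $F_{0,0}$ is injective, $c_{1,0}$ and $d_{1,0}$ are independent. Corollary 1 applies. ∎

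### C.3 Proof of Proposition 2

The case $\lambda=1$ is (L). Let $\lambda\ne1$, and suppose that $T=(X-Y)/S^\lambda$ is independent of $S=X+Y$. Condition on $S$ lying in shrinking neighbourhoods of one end of its support: the lower end if $\lambda<1$, and the upper end if $\lambda>1$.

If that end is $0$ or $\infty$, then $|T|\le S^{1-\lambda}\to0$. Otherwise $X$ and $Y$ both approach the corresponding ends of their supports, and $T$ again approaches a single value. The conditioning does not change the law of $T$, so $T$ is a constant $c$.

Thus $X-Y=cS^\lambda$ is a monotone function of $S$. But the support of $(X,Y)$ in the open quadrant contains the corners of a rectangle. Moving right from its lower left corner increases both $x+y$ and $x-y$, while moving up increases the first and decreases the second. This is a contradiction. ∎

### C.4 Proof of Theorem 2

The sum $X+Y$ is complete and sufficient for $\theta$. By Basu (1955), any statistic whose law is free of $\theta$ is independent of such a statistic. Corollary 1, applied at one value of $\theta$, then gives the stated forms of $F$ and $\mathbb P_\theta$. Exponential tilting changes only the mean of a normal law and only the scale of a gamma law.

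Conversely, in both cases a change of $\theta$ only translates the law of $F(X)$. The law of $F(X)-F(Y)$ is therefore fixed. ∎

## References

Basu, D. (1955) On statistics independent of a complete sufficient statistic. *Sankhyā*, 15, 377–380.

Bernstein, S. N. (1941) On a property which characterizes a Gaussian distribution. *Trudy Leningrad. Politekhn. Inst.*, 3, 21–22.

Box, G. E. P. and Cox, D. R. (1964) An analysis of transformations. *J. R. Statist. Soc. B*, 26, 211–252.

Darmois, G. (1953) Analyse générale des liaisons stochastiques. *Rev. Inst. Internat. Statist.*, 21, 2–8.

Ferguson, T. S. (1962) Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.*, 33, 986–1001.

Ferguson, T. S. (1964) A characterization of the exponential distribution. *Ann. Math. Statist.*, 35, 1199–1207.

Fryzlewicz, P. and Nason, G. P. (2004) A Haar–Fisz algorithm for Poisson intensity estimation. *J. Comput. Graph. Statist.*, 13, 621–638.

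Gyotoku, Y. (2026) The independence-preserving property and planar web geometry. arXiv:2607.20646.

Járai, A. (2005) *Regularity Properties of Functional Equations in Several Variables*. Springer, New York.

Kac, M. (1939) On a characterization of the normal distribution. *Amer. J. Math.*, 61, 726–728.

Koudou, A. E. and Vallois, P. (2012) Independence properties of the Matsumoto–Yor type. *Bernoulli*, 18, 119–136.

Lindley, D. V. (1958) Fiducial distributions and Bayes' theorem. *J. R. Statist. Soc. B*, 20, 102–107.

Lukacs, E. (1955) A characterization of the gamma distribution. *Ann. Math. Statist.*, 26, 319–324.

Nason, G. P. (2014) Multiscale variance stabilization via maximum likelihood. *Biometrika*, 101, 499–504.

Sasada, M. and Uozumi, R. (2022) Yang–Baxter maps and independence preserving property. arXiv:2212.00963.

Seshadri, V. and Wesołowski, J. (2003) Constancy of regressions for beta distributions. *Sankhyā*, 65, 284–291.

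Skitovich, V. P. (1953) On a property of the normal distribution. *Dokl. Akad. Nauk SSSR*, 89, 217–219.

Zhang, B., Fadili, J. M. and Starck, J.-L. (2008) Wavelets, ridgelets, and curvelets for Poisson noise removal. *IEEE Trans. Image Process.*, 17, 1093–1108.

Zhang, K. and Hyvärinen, A. (2009) On the identifiability of the post-nonlinear causal model. *Proc. 25th Conference on Uncertainty in Artificial Intelligence*, 647–655.
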